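# Spurious Discriminability under Random Projection: A log log *n* Law for Local Intrinsic Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low estimate of local intrinsic dimensionality (LID) indicates that the nearest neighbors of a reference point stand out from the rest of the data. This paper asks whether a random projection can create that appearance falsely. For an arbitrary set of $n$ points projected to $t$ dimensions, and a fixed neighborhood size, we show that the worst-case expected increase in the reciprocal of the LID estimate is $\Theta(1/\sqrt t+(\ln\ln n)/t)$. The underlying result is that a false neighbor rarely wins by a clear margin. With probability $1-\delta$, a point that is nearest after projection by a factor of $e^\varepsilon$ is the exact nearest neighbor, once $t$ is of order $\varepsilon^{-2}\ln(1/\delta)+\varepsilon^{-1}\ln\ln n$. Both terms are necessary. The results make no assumption on the data, and their dependence on $n$ is exponentially smaller than that of the Johnson-Lindenstrauss lemma.

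## 1 Introduction

High-dimensional data are often projected before they are examined. Neighbors are then retrieved, and the quality of neighborhoods is judged, from the projected distances alone. It is therefore important to know which features of a projected neighborhood can be attributed to the original data.

The usual justification is the Johnson-Lindenstrauss (JL) lemma [4, 13]. After rescaling, a random projection of $n$ points to $O(\varepsilon^{-2}\ln n)$ dimensions preserves all distances to within a factor of $1\pm\varepsilon$, and this dimension is optimal in general [14]. For nearest neighbor search, Indyk and Naor [12] replaced $\ln n$ by a quantity depending on the doubling dimension of the data. Anagnostopoulos, Emiris and Psarros [2] showed that $O(\varepsilon^{-2}\ln(n/k))$ dimensions place an approximate nearest neighbor among the first $k$ candidates. These guarantees concern approximate neighbors. Sao [17] showed that for Gaussian data, the exact rankings can be lost even when the JL bounds hold.

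The extent to which neighbors can be told apart is measured by the local intrinsic dimensionality (LID) [8], whose reciprocal can be read as the discriminability of the distances near a reference point. Houle and Kawarabayashi [9] studied the LID of a smooth distance distribution before and after random projection to $t$ dimensions. In terms of reciprocals, their theorem reads

$$0\;\le\;\frac1{\mathrm{ID}^*_{F_\perp}}-\frac1{\mathrm{ID}^*_F}\;\le\;\frac1t .$$

Projection thus adds little discriminability. However, their distribution is averaged over all projections, and its LID is a limit at radius zero. The projection theorems for pointwise dimension [11] are likewise statements about limits. Houle and Kawarabayashi caution that their result does not exclude an improvement in discriminability on a supplied data set.

In this paper, we determine how large that improvement can be. Let $\widehat{\mathrm{ID}}$ and $\widehat{\mathrm{ID}}_\perp$ be the standard estimates computed from $k$ neighbors, before and after a single random projection. We prove that for $n\ge 3k$ and $t\ge\ln 2k$, the worst case over all sets of at most $n$ points is

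$$\sup\,\mathbf E\left[\frac1{\widehat{\mathrm{ID}}_\perp}-\frac1{\widehat{\mathrm{ID}}}\right]=\Theta\left(\sqrt{\frac{\ln 2k}{t}}+\frac{\ln\ln(n/k)}{t}\right).$$

To our knowledge, the best bound previously available for arbitrary data is the $O(\sqrt{(\ln n)/t})$ that the JL lemma gives for $t\ge\ln n$. Our result remains informative when $t$ is far below $\ln n$. In that range, distances can be badly distorted and the projected neighborhood can consist entirely of false neighbors. We show that the false neighbors then stay close to its boundary. In particular, the ratio test [16], which accepts a nearest neighbor only if it clearly beats the runner-up, is sound after projection to $O(\ln\ln n)$ dimensions. It is not sound in $o(\ln\ln n)$ dimensions.

The closest precedent for our method is *rank verification* in statistics. Gutmann and Maymin [6] showed that a gap between the two best of several independent observations can certify the best population, with no correction for the number of competitors. There are extensions to independent scale families [3], to certain exponential families [10], and to Gaussian vectors with known covariance [18]. From this literature we take the idea of varying one coordinate of the randomness, and comparing a clear win with an ordinary win. Projected distances are dependent variables of different scales, and are not covered by these results. Indeed, our lower bound shows that for them, a correction for the number of competitors is unavoidable.

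Section 2 reviews LID estimation and two facts on projected lengths. Section 3 states and proves the main theorems, and Section 4 discusses their implications and limits.

## 2 Local Intrinsic Dimensionality

Throughout, $c$ and $C$ denote positive absolute constants whose values may change from one occurrence to the next.

### 2.1 Estimated Dimensionality and Discriminability

For a smooth cumulative distribution function $F$ of distances, the LID model [8] sets $\mathrm{ID}_F(r)=rF'(r)/F(r)$ and $\mathrm{ID}^*_F=\lim_{r\to0^+}\mathrm{ID}_F(r)$. In practice, the limit is estimated from the distances to $k+1$ neighbors.

We place the reference point at the origin. A *data set* is a list of $n>k$ non-zero points $X_1,\dots,X_n\in\mathbb R^m$, indexed so that the distances $r_i=\|X_i\|$ are non-decreasing. Repetitions are allowed, and ties are broken before projection.

Let $\psi$ be the orthogonal projection onto a uniformly random subspace of dimension $t$, where $1\le t<m$. We write $D_i=\|\psi X_i\|$, and let $\rho_1\le\dots\le\rho_n$ be these projected distances in sorted order.

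**Definition 1.** *The* estimated discriminability *before and after projection is*

$$\Gamma=\frac1k\sum_{j=1}^k\ln\frac{r_{k+1}}{r_j},\qquad \Gamma_\perp=\frac1k\sum_{j=1}^k\ln\frac{\rho_{k+1}}{\rho_j}.$$

The reciprocals $\widehat{\mathrm{ID}}=1/\Gamma$ and $\widehat{\mathrm{ID}}_\perp=1/\Gamma_\perp$ are the Hill, or maximum likelihood, estimates of LID [1, 7, 15]. For $k=1$, the ratio $r_2/r_1$ is also the basis of the two-neighbor estimator [5].

**Definition 2.** *For $\varepsilon>0$, the point $X_i$ is a* false neighbor with margin $\varepsilon$ *if $i>k$ and $e^\varepsilon D_i<\rho_{k+1}$. The number of such points is denoted by $N_\varepsilon$.*

Note that $N_\varepsilon\le k$.

### 2.2 Two Properties of Projected Lengths

For a unit vector $\theta$, the variable $\|\psi\theta\|^2$ has the $\mathrm{Beta}(\frac t2,\frac{m-t}2)$ distribution, with mean $\sigma^2=t/m$. We define the distortion $Z_i$ of the point $X_i$ by $D_i=\sigma r_iZ_i$.

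**Lemma 1 ([4]).** *Let $B(z)=(z^2e^{1-z^2})^{t/2}$. Then $\Pr[Z_i\le z]\le B(z)$ for $0<z\le1$, and $\Pr[Z_i\ge z]\le B(z)$ for $z\ge1$.*

We will use two immediate consequences, valid for all $y,z>0$:

$$B(e^{\pm y})\le e^{-ct\min\{y,y^2\}},\qquad \Pr[Z_i\le z]\le(\sqrt e\,z)^t. \tag{1}$$

As $m\to\infty$, a corner of fixed size of a uniformly random $m\times m$ orthogonal matrix, multiplied by $\sqrt m$, converges in distribution to a standard Gaussian matrix. For a fixed number of orthonormal points, the variables $\sqrt mD_i$ therefore converge to independent chi variables with $t$ degrees of freedom. For these we need a standard reverse bound.

**Lemma 2.** *Let $\chi$ be a chi variable with $t$ degrees of freedom and median $\mu$. For $0<\varepsilon\le1/4$, each of the events $\chi<e^{-\varepsilon}\mu$ and $\chi>e^\varepsilon\mu$ has probability at least $\eta=\frac14e^{-5\varepsilon^2t}$.*

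*Proof:* Let $f_a$ be the density of $a$ times a standard Gaussian vector in $\mathbb R^t$. The event in question has probability $1/2$ under $f_a$, for $a=e^{-\varepsilon}$ or $a=e^{\varepsilon}$ respectively. By the Cauchy-Schwarz inequality, its probability under $f_1$ is at least

$$\frac14\Big(\int f_a^2/f_1\Big)^{-1}=\frac14\big(1-(a^2-1)^2\big)^{t/2}.$$

The claim follows from $|a^2-1|\le2.6\,\varepsilon$, and from $1-x\ge e^{-1.4x}$ for $0\le x\le0.43$. □

## 3 Discriminability after Projection

Our first theorem gives the target dimension above which gaps among the projected distances can be trusted.

**Theorem 1.** *Let $n\ge3k$, $0<\varepsilon\le1/4$ and $0<\delta\le1/100$, and define*

$$T=\frac{\ln(k/\delta)}{\varepsilon^2}+\frac{\ln\ln(n/k)}{\varepsilon}.$$

*(a) If $t\ge CT$, then for every $m>t$ and every data set of at most $n$ points in $\mathbb R^m$, the following holds with probability at least $1-\delta$. There is no false neighbor with margin $\varepsilon$, and*

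$$\frac{\rho_{k+1}}{\rho_j}\le e^\varepsilon\,\frac{r_{k+1}}{r_j}\quad\text{for all } j\le k. \tag{2}$$

*In particular, $\Gamma_\perp\le\Gamma+\varepsilon$.*

*(b) If $t\le cT$, then for some $m>t$ there is a data set of at most $n$ points for which, with probability greater than $\delta$, there is a false neighbor with margin $\varepsilon$ and Inequality 2 fails.*

The second theorem gives the largest possible gain in discriminability.

**Theorem 2.** *Let $G$ be the supremum of $\mathbf E[\Gamma_\perp-\Gamma]$ over all $m>t$ and all data sets of at most $n$ points in $\mathbb R^m$. If $n\ge3k$ and $t\ge\ln2k$, then*

$$G=\Theta\left(\sqrt{\frac{\ln2k}t}+\frac{\ln\ln(n/k)}t\right),$$

*with absolute implied constants. The upper bound also holds for the positive part of $\Gamma_\perp-\Gamma$. Moreover, for any fixed $k$ and $t$,*

$$G=(1+o(1))\,\frac{\ln\ln n}t\qquad(n\to\infty),$$

*and this remains true if the ambient dimension is fixed at any value $m>t$.*

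In both theorems the data set is arbitrary and fixed, and one projection is applied to all of its points. Theorem 1(a) identifies exact neighbors, however small the gaps among the original distances may be.

### 3.1 Random Projection of a Shell

We first consider points whose distances are comparable. If one of them wins by a clear margin, then the subspace can be rotated to a more likely position in which the same point still wins. Since there are at most $k$ winners, no union bound over the points is needed.

**Lemma 3.** *Let $A$ be a set of indices with $r_j\le b\,r_i$ for all $i,j\in A$. Suppose that $s>1$ and $z>0$ satisfy $sz\le1$ and $s+b(s-1)\le\lambda$. Then*

$$\sum_{i\in A}\Pr\big[\lambda D_i<\rho_{k+1}\text{ and }Z_i\le z\big]\le k\kappa,\qquad\text{where }\ \kappa=s^{-t}e^{tz^2(s^2-1)/2}.$$

*Proof:* Let $\mathcal E_i$ be the event in the sum. Let $\mathcal F_i$ be the event that at most $k$ indices $j\in A$ satisfy $D_j\le D_i$. At most $k$ of the events $\mathcal F_i$ can occur together, as is seen by considering the one with the largest $D_i$. It therefore suffices to prove that $\Pr[\mathcal E_i]\le\kappa\Pr[\mathcal F_i]$.

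Put $\theta=X_i/r_i$. Choose a uniform unit vector $w\perp\theta$, and then a uniform $(t-1)$-dimensional subspace $W$ orthogonal to both. Independently, choose $\phi\in(0,\pi/2)$ with density proportional to $\sin^{t-1}\phi\,\cos^{m-t-1}\phi$. The span of $W$ and

$$\xi_\phi=\theta\sin\phi+w\cos\phi$$

is a uniformly random $t$-dimensional subspace. Indeed, $\|\psi\theta\|=\sin\phi$ has the correct distribution. The construction is also invariant under the orthogonal maps fixing $\theta$, and these act transitively on the subspaces with a given value of $\|\psi\theta\|$.

Condition on $w$ and $W$. Since $D_j^2$ equals $\langle X_j,\xi_\phi\rangle^2$ plus a non-negative constant, $D_j$ is an $r_j$-Lipschitz function of $\phi$.

We change variables to $h=\ln\tan(\phi/2)\in(-\infty,0)$, for which $d\phi/dh=\sin\phi$. The density $g$ of $h$ is proportional to $\sin^t\phi\,\cos^{m-t-1}\phi$. As $\sin\phi=\sigma Z_i$, we have

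$$\frac{d\ln Z_i}{dh}=\cos\phi\le1,\qquad \frac{d\ln g}{dh}=\frac{t-(m-1)\sin^2\phi}{\cos\phi}\ge t(1-Z_i^2), \tag{3}$$

where the last inequality holds whenever $Z_i\le1$.

Suppose that $\mathcal E_i$ occurs at $h$, and let $h'=h+\ln s$. Since $\tan(\phi/2)\le\sin\phi<z\le1/s$, we have $h'<0$. By (3), the distortion at $h+y$ is at most $ze^y\le1$ for $0\le y\le\ln s$. Hence

$$\ln\frac{g(h')}{g(h)}\ge t\int_0^{\ln s}(1-z^2e^{2y})\,dy=\ln\frac1\kappa. \tag{4}$$

In passing from $h$ to $h'$, the angle increases by at most $\int_0^{\ln s}e^y\sin\phi\,dy=(s-1)\sin\phi$, where $\phi$ is the initial angle. Each $D_j$ with $j\in A$ therefore changes by at most $b(s-1)D_i$. Marking the new distances by primes, any $j\in A$ with $D_j>\lambda D_i$ satisfies

$$D_j'>\big(\lambda-b(s-1)\big)D_i\ge sD_i\ge D_i'.$$

On $\mathcal E_i$, at most $k$ indices have $D_j\le\lambda D_i$, and so $\mathcal F_i$ occurs at $h'$. Integrating $g(h)\le\kappa\,g(h')$ over $\mathcal E_i$, and averaging over $w$ and $W$, completes the proof. □

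We now sum over shells. Very distant points can be handled by a union bound, which leaves only logarithmically many shells. The number of shells is the source of the double logarithm.

**Lemma 4.** *For a data set of $n$ points, let $H=\min\{\ln(n/k),\ t\ln(r_n/r_{k+1})\}$. For every $\varepsilon>0$,*

$$\frac{\mathbf E[N_\varepsilon]}k\le Ce^{-ct\min\{\varepsilon,\varepsilon^2\}}+5H\left(\frac2{1+e^\varepsilon}\right)^t.$$

*Proof:* Since $N_\varepsilon\le k$, we may assume that $\varepsilon^2t\ge1$. Rescale so that $r_{k+1}=1$, and put $\lambda=e^\varepsilon$ and $R=\lambda\sqrt t$.

At most $k$ projected distances are smaller than $\rho_{k+1}$. Consequently, $N_\varepsilon$ is at most the number of indices $j\le k$ with $D_j\ge\rho_{k+1}$. If $\rho_{k+1}>\sigma\lambda^{2/3}$, each such index has $Z_j>\lambda^{2/3}$. This case contributes at most $B(\lambda^{2/3})$ to $\mathbf E[N_\varepsilon]/k$.

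Otherwise, every index $i$ counted by $N_\varepsilon$ has $r_i\ge1$ and $Z_i\le\lambda^{-1/3}/r_i$. We bound the contributions to $\mathbf E[N_\varepsilon]/k$ from four ranges of $r_i$, which together cover $[1,\infty)$.

*The shell $[1,2)$.* Apply Lemma 3 with $b=2$, $s=\lambda^{1/3}$ and $z=1/s$, noting that $3s-2\le s^3$. The contribution is at most $B(\lambda^{-1/3})$.

*The shells $[2^l,2^{l+1})$, for $1\le l\le\log_2R$.* Use the same $b$ and $s$, with $z=1/(2s)$. Each shell contributes at most

$$\exp\Big(-\frac{\varepsilon t}3+\frac t8\big(1-e^{-2\varepsilon/3}\big)\Big)\le e^{-\varepsilon t/4}.$$

There are at most $2(\varepsilon+\sqrt t)\le4\varepsilon t$ such shells, for a total of at most $Ce^{-\varepsilon t/8}$.

*The shells $[Re^{l/t},Re^{(l+1)/t})$, for $0\le l\le\ln(n/k)$.* At most $H+1$ of these are non-empty. Take $b=e^{1/t}$, $s=(\lambda+b)/(1+b)$ and $z=1/R$. Then $1<s<\lambda$ and $s\ge(1+\lambda)/(2b)$, so each shell contributes at most

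$$\sqrt e\,s^{-t}\le e^{3/2}\Big(\frac2{1+\lambda}\Big)^t\le5\Big(\frac2{1+\lambda}\Big)^t.$$

*The range $r_i\ge R(n/k)^{1/t}$.* By (1), the contribution is at most

$$\frac nk\Big(\frac{\sqrt e}{R\,(n/k)^{1/t}}\Big)^t=(e/t)^{t/2}\lambda^{-t}\le\sqrt e\,\lambda^{-t}.$$

The lemma follows by summing, using (1) and $2/(1+\lambda)\le e^{-\varepsilon/2}$. □

### 3.2 Data Sets with Convincing False Neighbors

We next show that the small failure probabilities of different shells can accumulate, until failure is almost certain. The construction is a randomized exhaustion argument, in the spirit of the Vitali covering theorem. Each shell supplies a convincing false neighbor for a small fraction of the projections. Later shells are thinned so as to leave those projections undisturbed, and they make a fresh attempt on the others.

**Lemma 5.** *Let $m>t\ge1$, $k\ge1$, $\varepsilon>0$ and $0<\delta<1$. There is a data set $S$ in $\mathbb R^m$ with $r_1=r_{k+1}$ and*

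$$\ln\ln\frac{|S|}k\le\varepsilon t+C\ln\frac{t(2+\varepsilon)}\delta \tag{5}$$

*that has the following property.*

*(a) If $m=t+1$, then $\Pr[N_\varepsilon=k]\ge1-2\delta$.*

*(b) If $m>t+1$ and $\varepsilon'=\varepsilon-\ln(100/\delta)>0$, then $\Pr[N_{\varepsilon'}=k]\ge1-5\delta$.*

*Proof:* All points will lie in a fixed subspace $\mathbb R^{t+1}\subseteq\mathbb R^m$. For lines $u,u'$ through the origin of this subspace, let $d(u,u')$ be the sine of the angle between them. This is a metric, being the operator-norm distance between the associated orthogonal projections. A point of norm $r$ on $u'$ is at Euclidean distance $r\,d(u,u')$ from $u$.

Under the uniform distribution on lines, a ball of radius $r\le1$ has measure

$$v(r)=\alpha_t\int_0^r\frac{y^{t-1}}{\sqrt{1-y^2}}\,dy,\qquad\text{where }\ \frac1{\alpha_t}=\int_0^{\pi/2}\sin^{t-1}\phi\,d\phi\le2.$$

The ratio $v(r)/r^t$ increases from $\alpha_t/t$ to $1$. It follows that

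$$\frac{r^t}{2t}\le v(r)\le r^t,\qquad\text{and}\qquad \mathrm{ID}_v(r)=\frac{rv'(r)}{v(r)}\le2t\ \text{ for } r\le\tfrac12. \tag{6}$$

*Construction.* Set

$$\lambda=e^\varepsilon,\quad p=\frac{\lambda^{-t}}{2t},\quad L=\Big\lceil\frac1{p\delta}\Big\rceil,\quad M=\Big\lceil\frac{22tL}\delta\Big\rceil,\quad a_l=M^{-7l}.$$

For each *level* $l=0,\dots,L$, sample $a_l^{-t}$ uniform lines, all independently. For any line $u$, let $d_{l,j}(u)$ be its distance to the $j$-th closest line of level $l$. We say that a level $l\ge1$ *captures* $u$ if

$$q_l(u)=\frac{v(d_{l,1}(u))}{v(d_{l,2}(u))}<p.$$

By (6), capture implies that $\lambda\,d_{l,1}(u)<d_{l,2}(u)$. These quantities always refer to the complete samples.

Discard every sampled line that is captured by a level earlier than its own. On each remaining line of level $l\ge1$, place $k$ copies of a point of norm $M^{4l}$. On the single line of level $0$, place $2k$ copies of a unit vector. The resulting data set has $r_1=r_{k+1}=1$ and $|S|/k\le M^{8Lt}$, which gives (5).

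We bound the failure probability over the samples and $\psi$ jointly. Some fixed choice of the samples then does at least as well.

*Behavior at a fixed line.* Fix $u$, and omit it from the notation. Within each level, the values $U_j=v(d_{l,j})$ are order statistics of independent uniform variables. Thus $q_l=U_1/U_2$ is uniform on $(0,1)$, and is independent of $(U_2,U_3,\dots)$. The probability that no level captures $u$ is $(1-p)^L\le e^{-1/\delta}\le\delta$.

Call $u$ *regular* if

$$d_{l,1}\ge\frac{a_l}M,\qquad d_{l,2}\le Ma_l,\qquad\Big|\ln\frac{q_l}p\Big|>\frac{8t}M,$$

where the first condition is required for all $l\ge0$, and the others for all $l\ge1$. At a given level:

- the first fails with probability at most $1/M$, by (6) and a union bound;
- the second fails with probability at most $4t/M$, by (6) and Markov's inequality, since $\mathbf E[U_2]\le2a_l^t$;
- the third fails with probability at most $16t/M$, since $\ln q_l$ has density at most $1$.

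Hence $u$ is regular with probability at least $1-22tL/M\ge1-\delta$.

Suppose that $u$ is regular, that $l\ge1$, and that $d(u,u')\le a_l/M^2$. Replacing $u$ by $u'$ changes each of $d_{l,1}$ and $d_{l,2}$ by at most $a_l/M^2$, and so changes their logarithms by at most $2/M$. Both distances remain below $1/2$. By (6), $\ln q_l$ changes by at most $8t/M$. We conclude that

$$\text{if } d(u,u')\le a_l/M^2,\ \text{ then level } l \text{ captures } u' \text{ exactly when it captures } u. \tag{7}$$

With probability at least $1-2\delta$, the line $u$ is both regular and captured. In that event, let $l$ be the first level that captures it, and put $\tau=M^{4l}d_{l,2}\le M^{1-3l}$. The Euclidean distances from the data points to $u$ are as follows.

1. The closest line of level $l$ is within $Ma_l$ of $u$, and $Ma_l\le a_j/M^2$ for all $j<l$. By (7), it was not discarded. Its point $X^*$ is at distance less than $\tau/\lambda$.
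2. The points on all other lines of level $l$ are at distance at least $\tau$.
3. The points of a level $j<l$ are at distance at least $M^{4j}a_j/M\ge M^{2-3l}\ge M\tau$.
4. By (7), all lines of later levels within $a_l/M^2$ of $u$ were discarded. The points of these levels are thus at distance at least $M^{4(l+1)}a_l/M^2=M^{2-3l}\ge M\tau$.

*Proof of (a).* When $m=t+1$, the kernel of $\psi$ is a uniform line $u$, and $\|\psi X\|$ is the distance from $X$ to $u$. By statements 1–4, the $k$ copies of $X^*$ are false neighbors with margin $\varepsilon$.

*Proof of (b).* Almost surely, the kernel of $\psi$ meets $\mathbb R^{t+1}$ in a line $u$, which is again uniform. For $X\in\mathbb R^{t+1}\setminus u$, write

$$\|\psi X\|=Y_X\cdot\mathrm{dist}(X,u).$$

Here $Y_X=\|\psi y\|$, where $y$ is the unit vector along the component of $X$ orthogonal to $u$. The orthogonal group of $\mathbb R^{t+1}$ acts transitively on the pairs $(u,y)$. Therefore, the conditional distribution of $Y_X$ given $u$ depends on neither $u$ nor $X$.

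For a unit vector $X$, the variable $\mathrm{dist}(X,u)^2$ has the $\mathrm{Beta}(\frac t2,\frac12)$ distribution. Dividing moments gives $\mathbf E[Y_X^{2j}]=(\frac{t+1}2)_j/(\frac m2)_j$, in the notation of rising factorials. Thus $Y_X$ is distributed as the length of a unit vector after random projection to $t+1$ dimensions. With $\omega^2=(t+1)/m$, we obtain

$$\mathbf E[Y_X^2\mid u]=\omega^2,\qquad\Pr[Y_X\le z\omega\mid u]\le(\sqrt e\,z)^{t+1}.$$

Put $K=10/\sqrt\delta$. We exclude three further events, each of probability at most $\delta$.

The first is that $Y_{X^*}>K\omega$. By Markov's inequality, it has probability at most $K^{-2}$.

The second is that a point on another line of level $l$ has projected length less than $\omega\tau/K$. Given $u$ and the samples, this has probability at most

$$(\sqrt e/K)^{t+1}\sum_{j\ge2}(d_{l,2}/d_{l,j})^{t+1}.$$

The level $l$ is selected using only the ratios $q_1,\dots,q_L$, so its selection does not affect the distribution of $(U_2,U_3,\dots)$. We have $\mathbf E[(U_2/U_j)^2]=6/(j(j+1))$. By (6) and Jensen's inequality, the expected value of the sum is at most

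$$4t^2\sum_{j\ge2}\mathbf E\big[(U_2/U_j)^{1+1/t}\big]\le4t^2\sum_{j\ge2}6j^{-1-1/t}\le24t^3.$$

Since $24t^3(\sqrt e/10)^{t+1}\le1$ for all integers $t\ge1$, the second event has probability at most $\delta$.

The third is that $Y_X\le\omega/M$ for some $X$. This requires the $t$-th singular value of $\psi$ on $\mathbb R^{t+1}$ to be at most $\omega/M$. By the max-min principle, some unit vector $y$ in the span of the basis vectors $e_1,\dots,e_t$ then has $\|\psi y\|\le\omega/M$.

For $j\le t$, let $\nu_j$ be a unit vector in the range of $\psi$ that is orthogonal to the other $t-1$ of these basis vectors. Up to sign, it is almost surely unique, and is uniform on the unit sphere of a space of dimension $m-t+1$ that contains $e_j$. Choosing $j$ with $|y_j|\ge t^{-1/2}$ gives

$$\|\psi y\|\ge|\langle\nu_j,y\rangle|\ge t^{-1/2}|\langle\nu_j,e_j\rangle|.$$

By the one-dimensional case of (1), $\Pr[|\langle\nu_j,e_j\rangle|\le x]\le\sqrt{em}\,x$. The third event therefore has probability at most $t\sqrt{em}\cdot\sqrt t\,\omega/M\le3t^2/M\le\delta$.

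Outside these three events, statements 1–4 give $\|\psi X^*\|<K\omega\tau/\lambda$, while every point other than the copies of $X^*$ has projected length at least $\omega\tau/K$. The ratio of these lengths exceeds $\lambda/K^2=e^{\varepsilon'}$, as required. □

### 3.3 Proof of Theorem 1

Let $\Delta=\max_{j\le k+1}|\ln Z_j|$. Since $\rho_{k+1}\le\max_{j\le k+1}D_j\le\sigma r_{k+1}e^\Delta$, we have

$$\frac{\rho_{k+1}}{D_i}\le e^{2\Delta}\,\frac{r_{k+1}}{r_i}\qquad\text{for } i\le k. \tag{8}$$

Lemma 1 and (1) give

$$\Pr[\Delta>y]\le2(k+1)\,e^{-ct\min\{y,y^2\}}. \tag{9}$$

For part (a), Lemma 4 yields

$$\Pr[N_\varepsilon>0]\le Cke^{-c\varepsilon^2t}+5k\ln(n/k)\,e^{-\varepsilon t/2}.$$

When $t/T$ is at least a sufficiently large constant, this probability and $\Pr[\Delta>\varepsilon/2]$ are both at most $\delta/2$. If $N_\varepsilon=0$ and $\Delta\le\varepsilon/2$, then by (8), every index $i$ satisfies

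$$D_i\ge e^{-\varepsilon}\rho_{k+1}\min\{1,\,r_i/r_{k+1}\}.$$

Taking the $j$-th smallest value of each side proves Inequality 2.

For part (b), our examples have $r_1=r_{k+1}$. A false neighbor with margin $\varepsilon$ then violates Inequality 2 at $j=1$, so it suffices to show that $\Pr[N_\varepsilon>0]>\delta$.

Suppose first that $t\le\frac1{50}\varepsilon^{-2}\ln(k/\delta)$. Take $2k$ orthonormal points and let $m\to\infty$, so that the rescaled projected distances become independent chi variables. Let $J_1$ count the first $k$ of them that lie below the median $\mu$, and let $J_2$ count the last $k$ that lie above it. These counts are independent and identically distributed, and so $J_1\le J_2\le k/2$ with probability at least $1/8$.

In that event, at most $k$ variables lie below $\mu$, and at least $k/2$ of them have index greater than $k$. By Lemma 2, each of the latter lies below $e^{-\varepsilon}\mu$ independently, with conditional probability at least $2\eta$. Since $k\eta\ge\delta^{1/10}/4$, the limiting probability of $N_\varepsilon>0$ is at least

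$$\tfrac18\big(1-e^{-k\eta}\big)\ge\tfrac7{256}\,\delta^{1/10}>\delta.$$

The event is open, so its probability exceeds $\delta$ for all sufficiently large $m$.

Suppose instead that $\frac1{50}\varepsilon^{-2}\ln(k/\delta)<t\le cT$, where $c\le1/100$. These inequalities imply that

$$\sqrt t\le4\varepsilon t\qquad\text{and}\qquad\varepsilon t\le2c\ln\ln(n/k).$$

Apply Lemma 5(a) with $1/4$ in place of $\delta$. The right-hand side of (5) is at most $C\varepsilon t$, which is at most $\ln\ln(n/k)$ if $c$ is small enough. The data set therefore has at most $n$ points, and $N_\varepsilon=k$ with probability at least $1/2$. □

### 3.4 Proof of Theorem 2

Write $\ln_+x=\max\{0,\ln x\}$. Then $\Gamma_\perp=\frac1k\sum_i\ln_+(\rho_{k+1}/D_i)$, where the sum runs over the whole data set. The terms with $i\le k$ are bounded by (8), and those with $i>k$ sum to $\int_0^\infty N_\varepsilon\,d\varepsilon$. Therefore,

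$$\max\{0,\Gamma_\perp-\Gamma\}\le2\Delta+\frac1k\int_0^\infty N_\varepsilon\,d\varepsilon.$$

Integrating (9) gives $\mathbf E[\Delta]\le C\big(\sqrt{(\ln2k)/t}+(\ln2k)/t\big)$. Put $A=5\ln(n/k)$. By Lemma 4 and the bound $N_\varepsilon\le k$,

$$\frac1k\int_0^\infty\mathbf E[N_\varepsilon]\,d\varepsilon\le\frac C{\sqrt t}+\int_0^\infty\min\Big\{1,\ A\Big(\frac2{1+e^\varepsilon}\Big)^t\Big\}\,d\varepsilon.$$

Since $2/(1+e^\varepsilon)\le e^{-\varepsilon/2}$, the last integral is at most $2(1+\ln A)/t$. This proves the upper bound for $t\ge\ln2k$. Since also $2/(1+e^\varepsilon)\le2e^{-\varepsilon}$, the integral is at most $\ln2+(1+\ln A)/t$. For fixed $k$ and $t$, this gives $G\le(\ln\ln n)/t+O(1)$.

We now turn to the lower bounds. In each example $\Gamma=0$, while $\Gamma_\perp\ge0$ always.

Take $k+1$ orthonormal points, let $m\to\infty$, and put $\varepsilon=\frac14\sqrt{(\ln2k)/t}\le\frac14$. Let $\chi_1,\dots,\chi_{k+1}$ be the limiting chi variables. By Fatou's lemma and symmetry,

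$$G\ge\mathbf E\Big[\ln\frac{\max_j\chi_j}{\chi_1}\Big]\ge\varepsilon\,\Pr[\chi_1\le\mu]\,\Pr\Big[\max_{j\ge2}\chi_j>e^\varepsilon\mu\Big]\ge\frac\varepsilon2\big(1-e^{-k\eta}\big).$$

Here $k\eta=\frac k4(2k)^{-5/16}\ge\frac18$, so that $G\ge c\sqrt{(\ln2k)/t}$.

Let $\Lambda=\ln\ln(n/k)$, and let $C_1$ be a large absolute constant. If $\Lambda\le C_1\sqrt t$, the preceding bound already gives $G\ge c\Lambda/t$. Otherwise, apply Lemma 5(a) with $\varepsilon=\Lambda/(2t)$ and $\delta=1/4$. As $t\le\Lambda^2$ and $\Lambda\ge C_1$, the right-hand side of (5) is at most $\Lambda$. The event $N_\varepsilon=k$ implies that $\Gamma_\perp>\varepsilon$, and hence $G\ge\Lambda/(4t)$.

Finally, fix $k$, $t$, $m$ and $0<\delta<1/5$, and apply Lemma 5 with $\varepsilon=(1-\delta)\Lambda/t$. For sufficiently large $n$, the data set has at most $n$ points, and in either case of the lemma,

$$\mathbf E[\Gamma_\perp-\Gamma]\ge(1-5\delta)\Big(\frac{(1-\delta)\Lambda}t-\ln\frac{100}\delta\Big).$$

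Letting $n\to\infty$ and then $\delta\to0$ completes the proof. □

## 4 Conclusion

Theorem 2 gives a rule for reading LID estimates computed from projected data. For fixed $k$, a random projection can typically turn an infinite estimate into one of order

$$\min\Big\{\sqrt t,\ \frac t{\ln\ln n}\Big\}$$

on a suitable data set, but it is unlikely to go much lower on any data set. An estimate far below this level is evidence that the original estimate was also low. The corresponding level in the averaged, asymptotic setting of [9] is $t$, so a single projection of a finite sample can create considerably more discriminability than that setting suggests.

Theorem 1 gives a test that needs only the projected distances. Except with probability $\delta$, every point lying well inside the projected neighborhood is one of the true $k$ nearest neighbors. The upper bounds of both theorems also hold for Gaussian projection matrices: one embeds the data in $\mathbb R^m$, lets $m\to\infty$, and uses Fatou's lemma and the fact that the failure events are open. Lemma 4 further shows that the dependence on $n$ disappears when $r_n/r_{k+1}$ is bounded. The double logarithm comes entirely from data spread over many scales.

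These guarantees are one-sided. A projection may erase a gap that was present in the original data, in which case the test certifies nothing. Accordingly, $\delta$ bounds the probability of issuing a false certificate, not the probability of error given that a certificate is issued. The reference point must also be chosen independently of the projection. For a collection of such points, $\delta$ bounds the expected fraction that receive a false certificate.

Two refinements remain open. First, for fixed $k$, $\varepsilon$ and $\delta$, Lemmas 4 and 5 place the leading constant of the $\ln\ln n$ threshold between $1/\varepsilon$ and $1/\ln\frac{1+e^\varepsilon}2$. These differ by less than a factor of two, and we have not determined the exact value. Second, Lemma 5 shows that order $\ln\ln n$ dimensions are necessary in every ambient dimension, but it establishes the accompanying factor $1/\varepsilon$ only for $m=t+1$. We do not know whether that factor is needed when $m$ is much larger than $t$.
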